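# Averaging Linear Sketches Nearly Matches Few-Pass Server Protocols for Structured Regression with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a network loses by having no server when communication is counted in bits. The task is linear regression with $N$ samples, noise level $\sigma$, a Gaussian design of known covariance, and a parameter in an arbitrary compact symmetric convex set. Take any server protocol in which each of $m$ agents sends $b\le m$ bits over $q$ passes, and whose error satisfies $\sigma^2/N\le\varepsilon^2\le\sigma^2/(q\,\mathrm{polylog})$. We prove that, on every connected graph, the agents can reach squared error $\tilde O(q\varepsilon^2)$ by averaging only $\tilde O(q(b+N\varepsilon^2/\sigma^2))$ linear projections of their gradients. They use a shared random seed and unrestricted local computation.

The result holds with one sample per agent if the protocol tolerates all conditionally centered sub-Gaussian noise. It also holds for Gaussian noise and any local sample size if $m$ exceeds $(N\varepsilon^2/\sigma^2)^2$ by a polylogarithmic factor.

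The proof converts nonlinear protocols into linear query algorithms, so it also yields lower bounds. For rank-$r$ matrices of size $p\times p$ and norm at most $\sigma$, with one sample per agent, the optimal squared error in $q\le\log p$ rounds is $\sigma^2\min\{1,(pr/N)(p^2/b)^{1/q}\}$ up to logarithmic factors, for $pr\,\mathrm{polylog}\le b\le\min\{N,p^2\}$.

## 1 Introduction

Consider $m$ agents on a connected graph. Each holds $n$ of the $N=mn$ observations

$$y_j=\langle x_j,\theta^\star\rangle+w_j,\qquad \theta^\star\in\Theta\subseteq\mathbb R^d. \tag{1}$$

The dimension $d$ may far exceed $N$, and $\Theta$ expresses structure such as sparsity or low rank.

Maros and Scutari [1] showed that their algorithm DGD$^2$ matches the statistical precision and the iteration count of centralized projected gradient, even when $n=1$. Their analysis covers a general class of regularizers. Its lesson is that averaging can take the place of a server.

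Every message of DGD$^2$ has $d$ entries, however. Once messages are short, a server appears to have two advantages. It receives $b$ bits from every agent, hence $mb$ bits in total, while a ring with the same budget per link moves only $O(b)$ bits between its halves. It can also decode nonlinear messages, such as lists of large coordinates or indices into a codebook, which cannot be averaged. This raises two questions.

**(Q1)** Can a mesh network match the best server protocol with about the same number of bits per link, whatever the structure $\Theta$?

**(Q2)** What determines the bits and rounds needed for centralized precision, and can they be nearly independent of $d$?

We answer both for many agents and few passes, under the assumptions of Section 2.

### 1.1 Related works

Statistical guarantees over meshes are available for DGD$^2$ [1], gradient tracking [2] and penalized DGD [3]. These methods exchange full vectors.

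Bit lower bounds with a server are known for dense and sparse models [4, 5, 6]. In particular, sparsity does not remove the dependence of communication on $d$ in mean estimation [5]. We use a basic estimate from this literature: conditioning a Gaussian vector on a $b$-bit message typically moves its mean by $O(\sqrt b)$ [6]. Bounds for general topologies are known for function computation [7, 8] and for zero-respecting stochastic optimization methods [9]. None of these works compares a mesh with the best server protocol for a general $\Theta$.

The closest simulation results reduce private or bit-limited protocols to statistical queries [10, 11]. Drawing messages by rejection sampling goes back to [10], and [12] applies it to interactive protocols. For general data distributions, the reduction in [11] has an overhead exponential in $b$. The principle that general algorithms can be replaced by linear sketches is known for turnstile streams and modular sums [13, 14]. Those results concern worst-case inputs that add up to a given vector, whereas our inputs are independent samples.

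For low-rank recovery, adaptivity lower bounds are known when the algorithm is restricted to matrix-vector products [15] or linear measurements [16]. Our analysis of linear queries follows their idea that information grows at most geometrically. Our upper bound uses randomized subspace iteration [17].

### 1.2 Major contributions

**(i) A mesh matches a server for every symmetric convex model.** Under Assumptions 1–3 and for errors in the range (2), any $q$-pass server protocol can be replaced by averages of gradient projections (Theorem 1). Squared error and bits grow by a factor $\tilde O(q)$, apart from an additive term in the bits. At centralized precision that term is the intrinsic dimension. Relaying the original messages would instead multiply the bits by $m$.

**(ii) A reduction from bits to linear queries.** In the same settings, nonlinear encoders can be simulated by linear queries to one Gaussian vector. For simultaneous protocols the number of rounds is preserved (Theorem 2). Lower bounds for linear sketches thus become lower bounds for arbitrary encoders.

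**(iii) The tradeoff between bits, rounds and error for low-rank regression.** We determine this tradeoff up to logarithmic factors, for $n=1$ and bounded signals (Theorem 3). With logarithmically many rounds, $\tilde O(pr)$ bits per link suffice, compared with $p^2$ numbers in each message of DGD$^2$.

## 2 Setup and Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbol $[t]$ denotes $t$ clipped to $[-1/2,1/2]$. The letters $C,c$ denote universal constants.

Put $\omega=\log(2Ndb+R/\sigma)$, with $R$ as in Assumption 2 and $R=0$ where that assumption is not used. The notation $\tilde O$ hides powers of $\omega$. In each theorem, $\Lambda=(C\omega)^C$ for a sufficiently large $C$.

**Assumption 1.** *The samples in (1) are i.i.d., $x_j\sim\mathcal N(0,I_d)$, and for a known $\sigma$,*

$$\mathbb E[w_j\mid x_j]=0,\qquad \mathbb E[e^{w_j^2/(4\sigma^2)}\mid x_j]\le2 .$$

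We call such a noise law *admissible*. It may depend on $x_j$, and $\mathcal N(0,\sigma^2)$ is an example. A known design covariance reduces to the identity by whitening, with error measured in the prediction norm.

**Assumption 2.** *$t\Theta\subseteq\Theta$ for $t\in[0,1]$. The set $\Theta_0$ is compact, has diameter at most $R$, and satisfies $\Theta_0-\Theta_0\subseteq2\Theta$.*

The server protocol will work on $\Theta$ and the mesh algorithm on $\Theta_0$. For a compact symmetric convex set, such as a ball of any norm, we take $\Theta_0=\Theta$. For bounded $s$-sparse vectors or rank-$r$ matrices, we take $\Theta$ to have sparsity $2s$ or rank $2r$.

**Server protocols.** A protocol has $q$ passes. In each pass, agents $1,\dots,m$ in turn send a nonempty message of prescribed length. A message may depend on the sender's data, on random coins, and on all earlier messages, so the downlink is free. Each agent sends at most $b$ bits in total, and the server computes its estimate from the transcript and the coins. The protocol is *simultaneous* if messages do not depend on other messages of the same pass. Its passes are then called rounds.

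**Assumption 3.** *A server protocol with $b\le m$ has error at most $\varepsilon$ with probability at least $9/10$, for every $\theta^\star\in\Theta$, in one of two settings. Here $h=N\varepsilon^2/\sigma^2$.*

*(A) $n=1$, and the guarantee holds for every admissible noise law.*

*(B) $n$ is arbitrary, the guarantee holds for $\mathcal N(0,\sigma^2)$ noise, and $m\ge\Lambda(1+h)^2$.*

For a general protocol put $D=h$. For a simultaneous protocol, let $D$ be the least integer $k\ge1$ such that $\Theta\cap\{|\theta|\le12\varepsilon\}$ is covered by $e^k$ balls of radius $\sigma\sqrt{k/N}$. This is at most $1+144h$. For any $\varepsilon\le\sigma$, it is $\tilde O(s)$ for $s$-sparse vectors and $\tilde O(pr)$ for rank-$r$ matrices of size $p\times p$.

**Linear query algorithms.** Such an algorithm, at noise level $\nu$, has access to one vector $Y=\theta+\nu Z$ with $Z\sim\mathcal N(0,I_d)$. It chooses vectors $a$ adaptively and receives $\langle a,Y\rangle$. A *batch* is a set of queries chosen before any of them is answered.

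**Network setup.** The graph is undirected and connected, and the agents share a random seed. One *average* gives all agents the sum of one $O(\omega)$-bit integer per agent. It costs $O(\omega)$ bits on each link of a spanning tree. Alternatively, it takes $O(\omega/(1-\rho))$ gossip steps followed by rounding, where $\rho<1$ is the contraction factor of the gossip matrix.

## 3 Algorithm Design: Sketch and Average

The gradient of sample $j$ at $\theta$ is $-(y_j-\langle x_j,\theta\rangle)x_j$. One average therefore answers one linear query to the pooled gradient. We first round each residual to a random sign. This makes the pooled gradient nearly Gaussian, whatever the noise law.

The queries come from a linear query algorithm $\mathcal A$ that solves a local problem. At noise level $\nu$, it estimates any $\theta\in\Theta$ with $|\theta|\le12\varepsilon$ to within $\varepsilon$. Theorem 2 constructs $\mathcal A$ from the server protocol. Rescaling the current error to this local problem halves it in each stage.

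**Algorithm 1: Sketch and Average**

**Data:** any common $\theta^0\in\Theta_0$, and $R_0=R$. Split the samples into $O(\omega^2)$ groups of size $N_1$, discarding any remainder.

**Iterate** while $R_t^2>\Lambda q\varepsilon^2$, with $B=C(\sigma+R_t)\sqrt\omega$ and $\tau=12\varepsilon/R_t$:

**[S.1]** Take $O(\omega)$ unused groups. For each of their samples, draw a sign $\varsigma_j$ with mean $[(y_j-\langle x_j,\theta^t\rangle)/B]$.

**[S.2]** For these groups in parallel, run $\mathcal A$ on
$$Y=\frac{\tau B}{N_1}\sum_j\varsigma_jx_j+G,\qquad G\sim\mathcal N\Big(0,\Big(\nu^2-\frac{\tau^2B^2}{N_1}\Big)I\Big).$$
The vector $G$ comes from the shared seed, and each query takes one average. Divide each output by $\tau$.

**[S.3]** Choose an output $\hat\Delta$ within $R_t/6$ of more than half of the outputs, or any output if there is none. Let $\theta^{t+1}$ be a point of $\Theta_0$ nearest to $\theta^t+\hat\Delta$, and set $R_{t+1}=R_t/2$.

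All agents see the same averages. Hence each can compute the queries and iterates itself, and no $d$-dimensional vector is transmitted.

## 4 Statistical and Communication Guarantees

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose*

$$\sigma^2/N\le\varepsilon^2\le\sigma^2/(\Lambda q). \tag{2}$$

*On every connected graph, for every $\theta^\star\in\Theta_0$ and every admissible noise law, Algorithm 1 gives all agents a common estimate satisfying*

$$|\hat\theta-\theta^\star|^2\le\Lambda q\,\varepsilon^2$$

*with probability at least $9/10$. It uses at most $\Lambda q(b+D)$ averages. If the server protocol is simultaneous, the averages form $O(q\omega)$ batches.*

*On the communication cost:* With a spanning tree, each link carries $\tilde O(q(b+D))$ bits, independently of the topology. At centralized precision, $D$ is $\tilde O(s)$ for sparse vectors and $\tilde O(pr)$ for low-rank matrices. Up to logarithms, this is the length of the estimate that each agent has to obtain.

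*On the scope:* Nothing is assumed about how the server protocol encodes or decodes. The price of this generality is that $\mathcal A$ need not be computationally efficient.

The main step is the following reduction, which holds for every set $\Theta$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $\varepsilon^2\le\sigma^2/\Lambda$. There is a linear query algorithm at noise level $\nu^2=\sigma^2/(\Lambda qN)$ that makes at most $\Lambda q(b+D)$ queries and has error at most $\varepsilon$ with probability at least $4/5$, for every $\theta\in\Theta$ with $|\theta|\le12\varepsilon$. If the protocol is simultaneous, the queries form $q$ batches.*

### 4.1 Guarantees for low-rank matrix regression

Let $d=p^2$, and let $\Theta$ consist of the $p\times p$ matrices of rank at most $r$ and Frobenius norm at most $\sigma$. Let $\varepsilon_q(b)$ be the infimum of the errors attainable in setting (A) by simultaneous protocols with $q$ rounds and $b$ bits per agent.

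**Theorem 3.** *If $1\le q\le\log p$ and $\Lambda pr\le b\le\min\{N,p^2\}$, then $\varepsilon_q(b)^2$ is within a factor $\Lambda$ of*

$$\sigma^2\min\Big\{1,\ \frac{pr}{N}\Big(\frac{p^2}{b}\Big)^{1/q}\Big\}. \tag{3}$$

*The upper bound is also attained on every connected graph, by a polynomial-time algorithm using $q$ batches of averages and $O(b)$ bits per link.*

The centralized rate is $\sigma^2pr/N$. In one round, short messages inflate it by the full compression ratio $p^2/b$. In $q$ rounds they inflate it by the $q$-th root of that ratio, and no encoder does better by more than logarithmic factors.

### 4.2 Sketch of proof of Theorem 2

We first pass to a data law whose density is nearly affine in $\theta$. In setting (A), this is the law of responses $\pm\sigma$ with mean $\langle x,\theta\rangle$. The probability of any message is then nearly proportional to its probability at $\theta=0$ times $1+\langle\mu,\theta\rangle/\sigma$, for a known vector $\mu$. So a few noisy linear measurements produce a message by rejection sampling.

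Each measurement has squared length up to about $b$, and supplying it with fresh data would cost about $b$ samples. We show that the measurement directions are spread out: the sum of their outer products has norm $\tilde O(m)$ in each pass. One pooled Gaussian vector can therefore supply them all.

There are still about $m$ measurements per pass, but each carries little signal. We propose a long block of answers from shared randomness, and accept or reject the whole block using two linear queries. This leaves $\tilde O(b+D)$ queries per pass.

## 5 Concluding Remarks

In the settings studied here, neither a server nor nonlinear encoding gives a large advantage over averaging linear sketches. Three extensions remain open: unknown design covariance, messages longer than the number of agents, and removal of the factor $q$.

# Appendix

**Sec. A** collects standard facts. **Sec. B**, **Sec. C** and **Sec. D** prove Theorems 2, 1 and 3, respectively.

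## A Conventions and Standard Facts

A quantity is *negligible* if it is at most $e^{-A\omega}$, where the constant $A$ can be made as large as desired by choosing the other constants. We only add $e^{O(\omega)}$ such quantities.

**(F1)** Call $z$ *1-sub-Gaussian* if $\mathbb Ee^{\langle u,z\rangle}\le e^{|u|^2/2}$ for all $u$. Gaussian integration gives
$$\mathbb Ee^{z^\top Mz}\le\det(I-2M)^{-1/2}\le e^{2\operatorname{tr}M}\qquad(0\preceq M\preceq I/4).$$
By Jensen's inequality, every event $E$ satisfies
$$|\mathbb E[z\mid E]|^2\le2\log\frac1{\mathbb P(E)},\qquad \|\mathbb E[zz^\top\mid E]\|\le4\log\frac{\sqrt2}{\mathbb P(E)}.$$

**(F2)** For symmetric $H$, the map $M\mapsto\operatorname{tr}\exp(H+\log M)$ is concave on positive definite matrices [18].

**(F3)** Let $0\preceq X_t\preceq uI_d$ be adapted. By the matrix Freedman inequality [19], the probability that both $\|\sum_t\mathbb E_{t-1}X_t\|\le v$ and $\|\sum_tX_t\|>2v+Cu\log(d/\delta)$ hold is at most $\delta$.

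**(F4)** Take $k$ i.i.d. centered scalars with variance in $[1/2,1]$ and bounded third absolute moment. Their sum divided by $\sqrt k$ is within Wasserstein-1 distance $C/\sqrt k$ of the matching Gaussian [20]. Convolving two laws with $\mathcal N(0,1)$ makes their total variation distance at most their original Wasserstein-1 distance.

**(F5)** A $k\times r$ matrix of independent standard Gaussians or uniform signs, with $k\ge Cr$, has all singular values in $[\sqrt k/2,2\sqrt k]$, except with probability $2e^{-ck}$. A $k\times r$ Gaussian matrix with $r\le k$ has norm at most $3\sqrt k$, with the same exception. A normalized Gaussian sketch with $C(k+\omega)$ rows preserves the norms of $e^k$ fixed vectors within a factor 2, except with negligible probability [21].

**(F6)** The $p\times p$ matrices of rank at most $r$ and norm at most 1 have a $\delta$-net of size $(C/\delta)^{Cpr}$, for $\delta\le1$ [22].

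## B Proof of Theorem 2

Fix $\theta\in\Theta$ with $|\theta|\le12\varepsilon$. We will generate the protocol's transcript approximately in total variation, and then apply its decoder. The simulator draws all the protocol's coins, so we may treat the protocol as deterministic.

### B.1 A nearly affine data law

**Lemma 1.** *There are a law $P_0$ for one agent's data, a statistic $z$, and a number $\zeta$ with $1\le\zeta^2\le Cn\omega$, none depending on $\theta$, with the following properties.*

*(i) Under $P_0$, the vector $z$ is symmetric and 1-sub-Gaussian.*

*(ii) The vector $\beta=\zeta\theta/\sigma$ satisfies $|\beta|^2\le c/\omega$.*

*(iii) Define $dP_\beta=(1+[\langle\beta,z\rangle])\,dP_0$. Then $P_\beta^{\otimes m}$ is within total variation $1/20$ of a data law with parameter $\theta$ covered by Assumption 3.*

*Proof.* In setting (A), let $x$ be standard Gaussian and $y$ an independent uniform element of $\{\pm\sigma\}$ under $P_0$. Put $z=xy/\sigma$ and $\zeta=1$. Properties (i) and (ii) are immediate.

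Under $P_\beta$, the vector $x$ is still standard Gaussian, and $\mathbb E[y\mid x]=\langle x,\theta\rangle$ whenever $|\langle x,\theta\rangle|\le\sigma/2$. On the complementary event, which has negligible probability, replace $y$ by $\langle x,\theta\rangle$. The resulting noise is conditionally centered and bounded by $3\sigma/2$, so it is admissible.

In setting (B), let $P_0$ be the law of the local data $(X,y)$ at $\theta=0$. Put
$$\zeta^2=Cn\omega,\qquad z=\frac{X^\top y}{\sigma\zeta}\,\mathbf 1\{|y|\le\sigma\zeta\}.$$
Given $y$, this vector is centered Gaussian with covariance at most $I$, which proves (i). Also $|\beta|^2\le C\omega h/m$, which proves (ii).

Let $\ell$ be the Gaussian likelihood ratio, $S=\langle X\theta,y\rangle/\sigma^2$, and $u=|\theta|^2/\sigma^2$. Direct integration gives
$$\mathbb E_0\ell^2=(1-2u)^{-n/2},\qquad \mathbb E_0[\ell S]=\mathbb E_0S^2=nu.$$
Hence
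$$\mathbb E_0(\ell-1-S)^2=(1-2u)^{-n/2}-1-nu\le C(nu)^2.$$
We have $S=[\langle\beta,z\rangle]$ outside an event of negligible probability. By Cauchy–Schwarz, their mean squared difference is negligible too.

The density of $P_\beta$ is at least $1/2$. So the $\chi^2$ divergence of the true local law from $P_\beta$ is at most $C(nu)^2$ plus a negligible term. The Kullback–Leibler divergence for all agents is therefore at most $Ch^2/m$ plus a negligible term. Pinsker's inequality gives (iii). $\square$

### B.2 From messages to noisy linear measurements

A *measurement* in direction $v$ returns $\langle v,\beta\rangle+g$, with a fresh standard Gaussian $g$. Put $N_0=C\omega^4m$.

**Lemma 2.** *There is a procedure that makes $L=O(m\omega)$ adaptive measurements per pass and outputs a transcript within negligible total variation of its law under $P_\beta^{\otimes m}$. In each pass, its directions always satisfy*
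$$|v_t|^2\le C\omega^2b,\qquad \sum_tv_tv_t^\top\preceq\frac{N_0}{2}I. \tag{4}$$
*Except with negligible probability, they also satisfy $\langle v_t,\beta\rangle^2\le C\omega^2|\beta|^2$. For a simultaneous protocol, all directions of a pass are chosen at its start.*

*Proof.* For a transcript prefix $\pi$, let $E_i(\pi)$ be the set of data values of agent $i$ consistent with its messages in $\pi$. The event that the protocol produces $\pi$ is the product of these sets. Conditioning on $\pi$ therefore conditions each agent separately.

The density of $P_\beta$ lies in $[1/2,3/2]$, so for every $E$,
$$\tfrac13P_0(\cdot\mid E)\le P_\beta(\cdot\mid E)\le3P_0(\cdot\mid E). \tag{5}$$
Suppose agent $i$ speaks next. For a possible message $a$, put
$$\mu_a=\mathbb E_0[z\mid E_i(\pi a)],\qquad \chi_a=\mathbb E_0\big[[\langle\beta,z\rangle]\mid E_i(\pi a)\big].$$
Then
$$P_\beta(a\mid\pi)\ \propto\ P_0(a\mid\pi)(1+\chi_a). \tag{6}$$

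*The procedure.* Draw $J=\lceil C\omega\rceil$ independent candidates from $P_0(\cdot\mid\pi)$. For each candidate $a$, measure in direction $\eta\mu_a$, where $\eta=C\sqrt\omega$. If the answer is $\xi$, accept with probability $(1+\xi/\eta)/2$, truncated to $[0,1]$. Append the first accepted candidate, or a default message if there is none. In a simultaneous protocol, the candidates and directions depend only on earlier passes.

*Accuracy.* Consider an ideal run that accepts with probability $(1+\chi_a)/2\ge1/4$ and draws more candidates if necessary. By (6), its transcript has exactly the desired law. It needs more than $J$ candidates with negligible probability.

By (5), the expectation of a nonnegative function of $(\pi,a)$ for a candidate in the ideal run is at most three times its expectation for the true next message. Applying (5) again gives
$$\mathbb E|\langle\mu_a,\beta\rangle-\chi_a|\le C\,\mathbb E_0\big|\langle\beta,z\rangle-[\langle\beta,z\rangle]\big|,$$
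which is negligible.

Truncation is 1-Lipschitz. If $\langle\mu_a,\beta\rangle$ is replaced by $\chi_a$, it has no effect unless $|g|>\eta/2$. Thus the real and ideal acceptance probabilities differ negligibly on average, and the two runs can be coupled to agree except with negligible probability. It remains to bound the directions in the ideal run.

*Individual directions.* Run the protocol under $P_\beta^{\otimes m}$ and fix the data of all agents except $i$. At any given time, the transcript is then determined by the messages of agent $i$. The possible sets $E_i(\pi)$ thus form a partition with at most $2^b$ cells. Hence $P_0(E_i(\pi))\ge2^{-b}\delta$ with probability at least $1-3\delta/2$.

Put $b_1=C(b+\omega)$ and
$$M_i(\pi)=\mathbb E_\beta[zz^\top\mid E_i(\pi)].$$
By (F1) and (5), except with negligible probability, all these matrices satisfy $\|M_i(\pi)\|\le b_1$ and all candidates satisfy $|\mu_a|^2\le b_1$. Jensen's inequality, (F1) and (5) also give, for $\beta\neq0$,
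$$\mathbb E\exp\big(\langle\mu_a,\beta\rangle^2/(4|\beta|^2)\big)\le C.$$
These facts prove both bounds on individual directions.

*The sum of outer products.* Consider
$$\Phi(\pi)=\operatorname{tr}\exp\Big(\sum_{i=1}^m\log\big(I+M_i(\pi)/b_1\big)\Big).$$
Each $M_i$ is a martingale, and a message changes only the speaker's matrix. By (F2), $\Phi$ is a supermartingale. Initially $M_i\preceq\frac32I$, so $\mathbb E\Phi\le d\,e^{3m/(2b_1)}$.

Use Markov's inequality and the bound $\log(1+x)\ge x/2$ on $[0,1]$. At the start of each pass, except with negligible probability,
$$\Big\|\sum_iM_i\Big\|\le2b_1\log\Phi\le3m+Cb_1\omega\le C\omega^2m.$$
The last step uses $b\le m$.

The matrix $M_i$ does not change until agent $i$ speaks. By Jensen's inequality and (5), each of its candidates satisfies $\mathbb E[\mu_a\mu_a^\top\mid\text{past}]\preceq3M_i$. Apply (F3) to the matrices $\mu_a\mu_a^\top\mathbf 1\{|\mu_a|^2\le b_1\}$. The sum over the pass has norm at most $C\omega^3m$, except with negligible probability. Multiplying by $\eta^2$ gives (4).

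Finally, replace a direction by zero whenever it would violate (4). This enforces (4) on every run and changes the output law negligibly. $\square$

### B.3 Sampling a block with two queries

**Lemma 3.** *Consider a process*
$$u_t=f_t+g_t,\qquad f_t=\langle a_t,Y\rangle+c_t,\qquad t=1,\dots,L,$$
*where the $g_t$ are fresh standard Gaussians. The pairs $(a_t,c_t)$ are functions of $u_1,\dots,u_{t-1}$ and of information already available to the algorithm. Suppose $\max_tf_t^2\le\gamma$ except with negligible probability, for a known $\gamma$.*

*Then the process can be sampled, up to negligible total variation jointly with $Y$, using $O(\omega+L\gamma\omega^2)$ linear queries to $Y$. If the $a_t$ are known in advance, one batch suffices.*

*Proof.* Let $\ell=\lfloor c/(\gamma\omega)\rfloor$. If $\ell=0$, query every $f_t$ directly. Otherwise divide time into blocks of length $\ell$, the last possibly shorter.

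For a block, propose independent standard Gaussian values $u_t$, and draw further independent standard Gaussians $u_t'$. Along the proposed path, two queries give
$$U=\sum_tf_tu_t,\qquad U'=\sum_tf_tu_t'.$$
Clip both to $[-1,1]$, and accept with probability $\frac13e^U\cos U'$. This number always lies in $[1/16,1]$. Try at most $C\omega$ proposals per block; all fail with negligible probability. If the $a_t$ are known in advance, all proposals and query vectors can be drawn at the outset.

For the analysis, condition on $Y$ and on the initial information. Replace $f_t$ by $\bar f_t=f_t\mathbf 1\{f_t^2\le\gamma\}$ in both the process and the sampler. The unclipped $U$ and $U'$ are now sub-Gaussian with variance proxy $\ell\gamma\le c/\omega$. Clipping therefore changes $e^U\cos U'$ negligibly in $L^1$. Without clipping,
$$\mathbb E_{u'}[e^U\cos U']=\exp\Big(\sum_t\bar f_tu_t-\frac12\sum_t\bar f_t^{\,2}\Big).$$
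This is exactly the density of the modified block relative to the proposal. So the modified sampler reproduces the modified process up to negligible error.

Call a path *bad* if some $f_t^2$ on it exceeds $\gamma$. The modified and original processes agree until the first such time. After averaging over the conditioning, they are thus negligibly far apart, and the modified sampler outputs a bad path with negligible probability.

The modified and original samplers agree unless a bad proposal is examined. The first such proposal is accepted with probability at least $1/16$. Hence examining one also has negligible probability. $\square$

### B.4 Conclusion of the proof

Put $\vartheta=\sqrt{N_0}\,\beta$. Since $q\zeta^2N_0\le\Lambda qN$, scaling the given observation and adding noise produces $Y'\sim\mathcal N(\sqrt q\,\vartheta,I)$.

Draw standard Gaussian vectors $G_1,\dots,G_q$, with average $\bar G$. The vectors $Y'/\sqrt q+G_j-\bar G$ are independent $\mathcal N(\vartheta,I)$, and a query to any of them costs one original query. We use one of them, now written $Y$, to supply the measurements of Lemma 2 in each pass. The total variation errors add over the passes.

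Write $\bar v_t=v_t/\sqrt{N_0}$, so that $\langle\bar v_t,\vartheta\rangle=\langle v_t,\beta\rangle$.

**General protocols.** Denote the measurement answers by $\xi_t$, and put
$$\Gamma_t=I-\sum_{j\le t}\bar v_j\bar v_j^\top\succeq\tfrac12I,\qquad Y_t=Y-\sum_{j\le t}\xi_j\bar v_j.$$
Define the answers by
$$\xi_t=\langle\Gamma_{t-1}^{-1}\bar v_t,Y_{t-1}\rangle+s_tg_t,\qquad s_t^2=1-\bar v_t^\top\Gamma_{t-1}^{-1}\bar v_t. \tag{7}$$
By the Sherman–Morrison formula, $s_t^2=(1+\bar v_t^\top\Gamma_t^{-1}\bar v_t)^{-1}\ge1/2$.

We claim that $Y_t\sim\mathcal N(\Gamma_t\vartheta,\Gamma_t)$ given the procedure's coins and $\xi_1,\dots,\xi_t$. This holds at $t=0$. If it holds at $t-1$, then conditionally $\xi_t$ is Gaussian with mean $\langle\bar v_t,\vartheta\rangle$ and variance 1, and its covariance with $Y_{t-1}$ is $\bar v_t$. So $Y_{t-1}-\xi_t\bar v_t$ is independent of $\xi_t$ and has the claimed law. In particular, (7) produces exactly the required measurements.

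The process $u_t=\xi_t/s_t$ has the form in Lemma 3. Given the past, $s_tf_t$ is Gaussian with mean $\langle v_t,\beta\rangle$ and variance at most $2|\bar v_t|^2$. Since $m|\beta|^2=\tilde O(h)$, Lemma 2 lets us take $\gamma=\tilde O((h+b)/m)$. The pass then costs $\tilde O(b+h)$ queries.

**Simultaneous protocols.** Let $V$ have rows $\bar v_t^\top$. It is known at the start of the pass, and $VV^\top\preceq I/2$ and $|V|^2=\tilde O(b)$. It suffices to sample
$$VY+\mathcal N(0,I/2), \tag{8}$$
because adding independent $\mathcal N(0,I/2-VV^\top)$ noise then gives $\mathcal N(V\vartheta,I)$.

By the definition of $D$, there is a known set of at most $e^D$ points, one of which is within squared distance $\tilde O(D)$ of $\vartheta$. Also $|V(Y-\vartheta)|^2=\tilde O(b)$ except with negligible probability. Query a Gaussian sketch of $VY$ with $C(D+\omega)$ rows. Choose the point $\hat\vartheta$ of the set that minimizes the sketched norm of $V(Y-\hat\vartheta)$. By (F5),
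$$|V(Y-\hat\vartheta)|^2=\tilde O(b+D).$$

Let $O$ be an independent uniform orthogonal matrix of size $L$. Except with negligible probability, each coordinate of $f=\sqrt2\,OV(Y-\hat\vartheta)$ has square $\tilde O((b+D)/L)$. Lemma 3 samples $u=f+\mathcal N(0,I)$ with $\tilde O(b+D)$ queries. Then $V\hat\vartheta+O^\top u/\sqrt2$ has the law (8).

The point $\hat\vartheta$ affects only the offsets $c_t$, and not the query vectors. So all queries of this pass form one batch.

In both cases the simulated transcript is within total variation $1/10$ of one covered by Assumption 3. The decoder succeeds with probability at least $4/5$. $\square$

## C Proof of Theorem 1

**Lemma 4.** *Suppose all agents know $\theta^\circ$, and $\Delta=\theta^\star-\theta^\circ$ satisfies $|\Delta|\le R^\circ$. Take $N_1\ge C$ samples independent of $\theta^\circ$, and put $B=C(\sigma+R^\circ)\sqrt\omega$. Any linear query algorithm for $\Delta+\nu Z$ with $\nu^2\ge2B^2/N_1$ can be executed up to total variation $1/20$, with one average per query and the same number of batches.*

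*Proof.* Draw the signs in [S.1] at $\theta^\circ$, and put $z_j=\varsigma_jx_j$ and $\beta=\Delta/B$. Let $F(x)=\mathbb E[\varsigma_j\mid x_j=x]$. Relative to the standard Gaussian, $z_j$ has density
$$1+\tfrac12\big(F(z)-F(-z)\big).$$
The residual has conditional mean $\langle x,\Delta\rangle$ and sub-Gaussian tails at scale $\sigma+R^\circ$. Hence $\mathbb E|F(x)-[\langle\beta,x\rangle]|$ is negligible. We may therefore give the $z_j$ the density $1+[\langle\beta,z\rangle]$.

Under this law, the components orthogonal to $\beta$ are standard Gaussian and independent of the component along $\beta$. The latter has second moment 1, bounded third moment, and mean $|\beta|$ up to a negligible term.

Let $S=N_1^{-1/2}\sum_jz_j$, and let $G$ be standard Gaussian. By (F4), the total variation distance from $S+G$ to $\mathcal N(\sqrt{N_1}\beta,2I)$ is at most $C(N_1^{-1/2}+|\beta|^2)$ plus a negligible term. With suitable constants this is at most $1/40$. Multiply by $B/\sqrt{N_1}$ and add shared Gaussian noise to reach variance $\nu^2$.

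It remains to handle finite precision. By Gram–Schmidt, we may assume the queries are orthonormal, so there are at most $d$ of them. Each agent rounds its contribution to a multiple of $e^{-C\omega}$. All contributions have magnitude at most $e^{C\omega}$, except with negligible probability, so $O(\omega)$ bits suffice. Given the data and earlier answers, each new answer contains a fresh standard Gaussian component of $G$. Rounding thus changes its conditional law negligibly. $\square$

Write $\Lambda'$ for the factor in Theorem 2, and let $\mathcal A$ be its algorithm, with $\nu^2=\sigma^2/(\Lambda'qN)$. By (2), there are $O(\omega)$ stages and $N\ge\Lambda$. So we can take $N_1\ge cN/\omega^2\ge C$.

Suppose $\Delta=\theta^\star-\theta^t$ satisfies $|\Delta|\le R_t$. Since $\tau\le1/2$, Assumption 2 gives $\tau\Delta\in\Theta$. Also $|\tau\Delta|\le12\varepsilon$. Lemma 4 applies at noise level $\nu/\tau$ provided
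$$C\omega^{3/2}\sqrt{\Lambda'q}\,\Big(\frac{\varepsilon}{R_t}+\frac\varepsilon\sigma\Big)\le1.$$
This follows from (2) and $R_t^2>\Lambda q\varepsilon^2$, once $\Lambda\ge C\omega^3\Lambda'$.

The outputs of [S.2] are therefore independently within $\varepsilon/\tau=R_t/12$ of $\Delta$, each with probability at least $3/4$. More than half are this accurate, except with negligible probability. In that case the output sought in [S.3] exists and is within $R_t/6$ of an accurate one. Hence $|\hat\Delta-\Delta|\le R_t/4$.

Since $\theta^\star\in\Theta_0$, moving to a nearest point of $\Theta_0$ at most doubles the error. Thus $|\theta^{t+1}-\theta^\star|\le R_{t+1}$, and induction proves the error bound.

There are $O(\omega^2)$ runs of $\mathcal A$, and the runs within a stage are parallel. This gives the stated numbers of averages and batches. $\square$

## D Proof of Theorem 3

### D.1 Lower bound

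Suppose a protocol has error $\varepsilon$. We may assume that $\varepsilon$ is small enough for Theorem 2 and that $12\varepsilon\le\sigma$, since otherwise the lower bound already holds. By (F6), $D=\tilde O(pr)$. As $q\le\log p$, Theorem 2 gives a $q$-batch algorithm with $K=\tilde O(b)$ queries at a noise level satisfying $\sigma^2/(N\nu^2)=\tilde O(1)$. We may take $K\ge p$.

Let $U,V\in\{\pm1\}^{p\times r}$ be independent and uniform. Condition $V$ on having all singular values in $[\sqrt p/2,2\sqrt p]$. Since $p\ge\Lambda r$, this event has probability at least $1/2$ by (F5). Use the prior
$$\theta=\alpha UV^\top,\qquad\alpha=\frac{6\varepsilon}{p\sqrt r}.$$
Then $|\theta|\le12\varepsilon$. Fix the algorithm's coins so that it succeeds with probability at least $4/5$ under this prior.

Given $V$, two choices of $U$ that put $\theta$ in the same ball of radius $\varepsilon$ differ in at most $pr/9$ entries. By Hoeffding's inequality, every such ball has prior mass at most $e^{-pr/4}$. Let $I_t$ be the mutual information between $\theta$ and the answers to the first $t$ batches. Fano's inequality gives
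$$I_q\ge pr/5-\log2\ge pr/6. \tag{9}$$

Fix an orthogonal projection $P$ of rank at most $K$ on the space of matrices. Given $V$, the form $U\mapsto|P(UV^\top)|^2$ has operator norm at most $4p$. Its trace is $\sum_kv_k^\top Mv_k$, where the $v_k$ are the columns of $V$ and $M$ is defined by
$$v^\top Mv=\sum_{i=1}^p|P(e_iv^\top)|^2.$$
Here $0\preceq M\preceq pI$ and $\operatorname{tr}M\le K$. Apply (F1) first to $U$ and then to the unconditioned $V$:
$$\mathbb E\exp\frac{|P(UV^\top)|^2}{16p}\le\mathbb E\exp\frac{\sum_kv_k^\top Mv_k}{8p}\le2e^{rK/(4p)}\le e^{rK/p}. \tag{10}$$

Let $P_t$ project onto the span of the queries in the first $t$ batches. Orthonormalizing the queries and comparing the answers with their law at $\theta=0$ gives
$$I_t\le\mathbb E|P_t\theta|^2/(2\nu^2).$$
The projection $P_t$ is determined by the first $t-1$ batches of answers. The Donsker–Varadhan inequality and (10) therefore give
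$$I_t\le G\,(I_{t-1}+rK/p),\qquad G=\frac{8p\alpha^2}{\nu^2}=\frac{288\,\varepsilon^2}{pr\nu^2}.$$
Since $I_0=0$, we obtain $I_q\le q\max\{G,G^q\}\,rK/p$. With (9),
$$\max\{G,G^q\}\ge\frac{p^2}{6qK}.$$
Because $qK=\tilde O(b)$ and $b\le p^2$, either value of the maximum implies $(p^2/b)^{1/q}=\tilde O(G)$. This is the lower bound in (3).

### D.2 Upper bound

The zero estimate has squared error at most $\sigma^2$. For the other term, apply Lemma 4 with $\theta^\circ=0$, $R^\circ=\sigma$ and $N_1=N$. It gives query access to $Y=\theta^\star+\nu Z$ with $\nu^2=O(\sigma^2\omega/N)$. With a server, each agent sends its contributions to the averages, using one round per batch.

Put
$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},$$
and define $H^\star$ from $\theta^\star$ in the same way. Let $k=\lfloor b/(C\omega pq)\rfloor$, so that $Cr\le k\le p$. Draw independent Gaussian matrices $\Omega,\Omega'$ of size $2p\times k$.

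In $q$ batches compute $H^q\Omega$, and in the first batch also compute $H\Omega'$. This takes $2pk(q+1)$ queries, hence at most $b$ bits per agent. Let $P$ project onto the top $2r$ left singular vectors of $H^q\Omega$. Output the upper right block of
$$\hat H=PH\Omega'(P\Omega')^\dagger.$$

The applications of (F5) below fail with total probability at most $1/20$, since $p$ and $k$ exceed a large constant. First, $\|H-H^\star\|\le s:=3\nu\sqrt p$. Let $H_1$ be the part of $H$ on its $2r$ eigenvalues of largest magnitude. Then
$$\|H-H_1\|\le s,\qquad H^q=H_1^q+(H-H_1)^q.$$
The optimality of $P$ gives $\|(I-P)H^q\Omega\|\le s^q\|\Omega\|$. Therefore $\|(I-P)H_1^q\Omega\|\le Cs^q\sqrt p$.

The restriction of $\Omega$ to the $2r$ leading eigenvectors has smallest singular value at least $\sqrt k/2$. So
$$\|(I-P)H_1^q\|\le Cs^q\sqrt{p/k}.$$
For a unit vector $u$, Jensen's inequality gives $|H_1u|^{q}\le|H_1^qu|$. Applying this on the range of $I-P$ yields
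$$E:=\|(I-P)H\|\le Cs\,(p/k)^{1/(2q)}.$$

Finally,
$$\hat H-PHP=PH(I-P)\Omega'(P\Omega')^\dagger.$$
The matrix $PH(I-P)$ has rank at most $2r$ and norm at most $E$, and $\Omega'$ is independent of $H$ and $P$. By (F5), the right side has norm at most $4E$. Also $\|PHP-H\|\le2E$. Thus $\hat H-H^\star$ has norm at most $6E+s$ and rank at most $4r$, and
$$|\hat H-H^\star|^2\le Cpr\nu^2(p/k)^{1/q}=\tilde O\Big(\frac{\sigma^2pr}{N}\Big(\frac{p^2}{b}\Big)^{1/q}\Big).$$
Including the error in Lemma 4, this holds with probability at least $9/10$. $\square$
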